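# On perfectly balanced runs of Zadeh's pivot rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zadeh's LEAST-ENTERED pivot rule for the Simplex method tries to let all variables enter the basis equally often. Friedmann's lower bound defeats the rule, but its occurrence records end up exponentially far apart. We ask how long a run can be when the balancing succeeds, in the sense that the records of all variables differ by at most one at all times. Every such run obeys Zadeh's rule for a suitable tie-breaking rule.

We show that these runs can be almost as long as the number of vertices permits. On $d$-dimensional polytopes with $m$ facets they can take $U(d,m)^{1-o(1)}$ pivots as $\min\{d,m-d\}\to\infty$, where $U(d,m)$ is the maximum number of vertices of such a polytope. In particular, with worst-case tie-breaking, the maximum number of vertices that Zadeh's rule visits for $m=2d$ is $(27/4)^{d/2-o(d)}$. We also give a short construction of balanced runs of length $\Omega(n3^{n/2})$ for discounted Markov decision processes with $n$ states and three actions per state. With two actions per state, balanced runs have fewer than $2n$ steps.

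## 1 Introduction

The Simplex method [4] solves a linear program by walking along improving edges of the feasible region, and a *pivot rule* decides which variable enters the basis next. Klee and Minty [10] showed that this walk can visit $2^d$ vertices of a $d$-dimensional polytope with $2d$ facets. In their example, some variables enter exponentially often and others hardly at all. Zadeh [17] proposed to counteract this by always choosing an improving variable with the smallest *occurrence record*, that is, one that has entered least often so far.

Friedmann [8] proved a superpolynomial lower bound for this LEAST-ENTERED rule by means of Markov decision processes (MDPs). Disser and Hopp [6] repaired his initial policy, his formulas for the occurrence records, and his ordering of the improving switches. Thomas [16] obtained a bound of $2^{d/6}$ on acyclic unique sink orientations of the $d$-cube. Disser, Friedmann and Hopp [5] then gave an exponential bound for MDPs and linear programs, using a binary counter with about $d/12$ bits. All of these results choose a suitable tie-breaking rule.

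The rule only compares variables that are currently improving, so it need not achieve the balance that it aims for. In Friedmann's $n$-bit counter, the edge $(s,k_i)$ has record $\lfloor (b+2^{i-1})/2^i\rfloor$ when the counter shows $b$ [6, Table 4 and Lemma B.1]. At the end, these records range from $1$ to $2^{n-1}$. Unequal records are also what invalidates the level-by-level orderings examined in [6]. This suggests a question about the idea behind the rule:

> *How long can a run of the Simplex method be if all occurrence records stay within one of each other?*

We call such a run *balanced*. The closest earlier work that we know concerns abstract cubes. Thomas's analysis [16] tracks how far individual directions lag behind. Aoshima et al. [2] show that a Hamiltonian path following Zadeh's rule must use every direction exponentially often. They find such paths up to dimension nine and leave their existence in general open.

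***Our contribution.*** Let $U(d,m)$ be the maximum number of vertices of a $d$-dimensional polytope with $m$ facets. No pivot rule can visit more vertices than this, and the bound cannot always be attained exactly [13]. Our main result is that balanced runs attain it up to lower-order terms in the exponent.

**Theorem 1.1.** *There is a constant $\kappa$ with the following property. Whenever $\mu:=\min\{d,m-d\}\ge\kappa$, there is a linear program of encoding length polynomial in $m$, over a $d$-dimensional polytope with $m$ facets, that has a balanced run with at least*
$$U(d,m)^{\,1-\kappa\,\mu^{-1/3}\log\mu}$$
*pivots. All pivots are nondegenerate, the run ends in an optimal vertex, and it obeys the* LEAST-ENTERED *rule for a suitable tie-breaking rule.*

For $m=2d$, the run has length $(27/4)^{d/2-o(d)}$, which exceeds $2.59^d$ for large $d$. This determines the exponential growth rate of Zadeh's rule under worst-case tie-breaking. The rate is larger than that of the Klee–Minty cubes that the rule was designed to escape.

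The programs of Theorem 1.1 do not come from MDPs. For MDPs we prove a dichotomy. With two actions per state, balanced runs have fewer than $2n$ steps. With three actions per state and a discount factor exponentially close to one, they can have $\Omega(n3^{n/2})$ steps. For three actions, this matches the exponent that Ashutosh et al. [3] obtain without any constraint on the records.

Balance also keeps the proofs short. In a balanced run, each entering variable has the smallest record of *all* variables. We therefore only check that the chosen pivots are improving, and never have to determine which other pivots are. As in [5, 6, 8], the tie-breaking is tailored to the instance. We make no claim about natural tie-breaking rules.

We use several known ideas. Almost closed cycles in MDPs appear in [7, 8]. Letting two gadgets take turns in storing a value is due to Friedmann [8], and two copies of a counter are also used in [3]. Reversing one part of a program from another is the principle of deformed products [1, 10]. Our registers rest on Gale's evenness condition [9], and the way in which spare registers travel through the counter resembles start-gap wear leveling for computer memory [15].

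***Outline.*** Section 2 fixes notation. Section 3 treats MDPs and shows the main idea in a simple setting. Section 4 introduces registers that can be overwritten while using each variable exactly once. Section 5 assembles them into the programs of Theorem 1.1, and Section 6 lists open questions. Proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Balanced paths

We write $[k]=\{1,\dots,k\}$ and consider programs $\max\{c^\top x: Ax=b,\ x\ge0\}$ with $m$ variables and $n$ linearly independent rows. We set $d=m-n$. A basis $B$ is *positive* if $A_B^{-1}b>0$. Its *dual vector* $y$ solves $A_B^\top y=c_B$. A variable $e$ is *improving* if its reduced cost $c_e-A_e^\top y$ is positive.

A *monotone path* is a sequence $B_0,B_1,\dots$ of positive bases such that $B_i\setminus B_{i-1}$ consists of a single variable $e_i$, which is improving for $B_{i-1}$. Each step is then a nondegenerate Simplex pivot. A *run* is a monotone path that ends in an optimal basis. The occurrence record of $e$ after $i$ steps is $\phi^i(e)=|\{j\le i:e_j=e\}|$.

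**Definition 2.1.** A monotone path is *balanced* if $|\phi^i(e)-\phi^i(e')|\le1$ for all $i$ and all variables $e,e'$.

Equivalently, the path splits into *rounds* in which every variable enters exactly once, where the last round may be incomplete. Hence $e_i$ minimizes $\phi^{i-1}$ among all variables, which gives the following.

**Observation 2.2.** *A balanced path obeys the* LEAST-ENTERED *rule if ties are broken in favor of the next variable of the path.*

### 2.2 Markov decision processes

Consider an MDP with discount factor $\gamma<1$ and a policy with value vector $V$. The *worth* of an action is its reward plus $\gamma$ times the expected value of the next state. The action is an *improving switch* if its worth exceeds the value of its state.

The standard linear program of the MDP has one row per state and one variable per action. Its feasible bases are the policies, all of them are positive, and the improving variables are the improving switches [14, Section 6.9]. Thus Definition 2.1 applies to MDPs.

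### 2.3 Imported bounds

The Upper Bound Theorem [12] states that, with $n=m-d$,
$$U(d,m)=\binom{n+\lfloor d/2\rfloor}{n}+\binom{n+\lceil d/2\rceil-1}{n}.\tag{2.1}$$
Let $E(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. This function is homogeneous of degree one and increasing in both arguments. For positive integers $x,y$, the estimates in [11, Chapter 10, Lemma 7] give
$$\frac{\exp E(x,y)}{\sqrt{8\min\{x,y\}}}\le\binom{x+y}{x}\le\exp E(x,y).\tag{2.2}$$

## 3 Balanced runs of policy iteration

With two actions per state, balance does force a short run.

**Proposition 3.1.** *In a discounted MDP with $n$ states and two actions per state, every balanced path has fewer than $2n$ steps.*

With three actions, it does not. Let $n=2s+4$ with $s\ge1$, and set
$$D=3^s-1,\qquad N=2D+3,\qquad \gamma=1-\frac1{20N},\qquad \varepsilon=1-\gamma^2<\frac1{10N}.$$

The MDP $\mathcal M_n$ consists of two *halves* $o\in\{1,2\}$. Half $o$ has *digit states* $(o,0),\dots,(o,s-1)$ and two further states $g_o,h_o$. To *enter* half $o$ means to move to $(o,i)$ with probability $2\cdot3^i/D$.

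A digit state of half $o$ has actions $x\in\{0,1,2\}$ with reward zero. Action $x$ leads to $h_o$ with probability $(o+Dx)/N$ and to $g_o$ otherwise. The other states have three actions with the following rewards.

| State | *Stay*: enter own half | First *exit*: enter other half | Second *exit*: enter other half |
|---|---|---|---|
| $h_o$ | $\varepsilon N$ | $-4/5$ | $-2/5$ |
| $g_o$ | $0$ | $-3/5$ | $-1/5$ |

A half is *closed* if both $g_o$ and $h_o$ stay. If its digit states use the actions $x_0,\dots,x_{s-1}$, its *content* is $o+2\sum_i3^ix_i$. Thus half 1 can hold every odd number in $[2D+2]$, and half 2 every even one. The halves take turns in overtaking each other.

**Lemma 3.2.** *Suppose that both halves are closed, with contents $a$ and $a+1$, where $a\le2D$. Then there is a sequence of improving switches that uses every action of the half with content $a$ exactly once, uses no other action, and leaves this half closed with content $a+2$.*

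Two applications of the lemma form a round.

**Theorem 3.3.** *For every even $n\ge6$, the discounted MDP $\mathcal M_n$ has $n$ states, three actions per state, numbers of $O(n)$ bits, and a balanced run with at least $3n(3^{n/2-2}-1)$ switches.*

## 4 Registers

The MDP $\mathcal M_n$ loses in two ways against Theorem 1.1. It stores its counter twice, and its digits range over a product of triangles, which has few vertices. We address the second loss here and the first in Section 5.

Fix integers $t\ge2$, $\alpha\ge2$ and $\beta\ge1$, and let
$$r=t\alpha,\qquad k=r+2(t+2)\beta+6,\qquad L=\binom{\alpha+\beta}{\alpha}^t.$$

**Definition 4.1.** A *setting* is a sequence $u=(u_1<\dots<u_r)$ in $[k]$ with $u_p\equiv p\pmod 2$ for all $p$. We call $u_p$ the *position of token $p$*. A *step* changes one entry $u_p$ to a new position so that the result is again a setting. The step *enters* the new position. A *phase* is a sequence of steps that all go to the right or all go to the left.

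The *weight* of a setting is $f(u)=\sum_p2^{u_p}$. Weights lie strictly between $0$ and $F:=2^{k+1}$, and the weights of distinct settings differ by at least $2$.

**Lemma 4.2.** *There are two classes $\mathcal C_0,\mathcal C_1$ of $L$ settings each with the following property. Any setting of one class can be transformed into any setting of the other in three phases that together enter every position of $[k]$ exactly once.*

For $j\in\mathbb Z$, we list the class $\mathcal C_{\lfloor j/2\rfloor\bmod2}$ in order of increasing weight as $S(j,0),\dots,S(j,L-1)$. Note that $j$ and $j+2$ use opposite classes.

## 5 Balanced runs on polytopes

We store a counter with $t$ digits in $t+2$ registers. Digit $j$ alternates between registers $j$ and $j+2$. In each round, the digits are copied one after another into registers that have just become free, so every register is overwritten once.

Two pointers $X_j,Y_j$ mark the register that holds digit $j$. When the digit increases, $Y_j$ moves first. The resulting disagreement between the pointers makes it improving to reset digit $j-1$. It also releases two latches, which later allow a row of timers to be reset. The timers supply the alternating signs that make all other pivots improving.

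### 5.1 The linear program

Let $M=15t+14$, $K=8F+2M$ and $\tau=K^{-t-2}$. The program $\mathcal P$ is built from the following *units*:

- *registers* $R_i$ and *gates* $G_i$ for $i\in[t+2]$;
- *pointers* $X_j,Y_j$ for the *digits* $j\in[t]$;
- *latches* $X_0,Y_0$ and *timers* $Z_1,\dots,Z_M$.

Units other than registers are called *selectors*. Each unit $g$ has a row, whose dual coordinate is denoted by $v(g)$. With $\Delta_j=v(X_j)-v(Y_j)$, we define the affine functions
$$s_j=\begin{cases}1+\Delta_{j+1},&1\le j<t,\\ 1,&\text{all other }j\in\mathbb Z,\end{cases}\qquad P=1+\sum_{j=1}^t\Delta_j,$$
$$C=1+\Delta_0,\qquad T=-1+2\sum_{l=1}^M(-1)^{l+1}v(Z_l).$$

Each selector has two or four *options*, and each option has an affine *form* $Q(v)$. An option $(\omega,\chi)\in\{0,1\}^2$ consists of a *side* $\omega$ and a *flag* $\chi$.

| Selector | Options | Forms | Right-hand side of its row |
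|---|---|---|---|
| $G_i$ | $(\omega,\chi)$ | $s_{i-2\omega}+2\chi T$ | $0$ |
| $X_j,Y_j$ for $j\in[t]$ | $(\omega,\chi)$ | $v(R_{j+2\omega})+\tau\chi T$ | $K^{j+1}$ |
| $X_0,Y_0$ | off, on | $0,\ 2P$ | $K$ |
| $Z_l$ | off, on | $0,\ C$ | $1$ |

The row of $R_i$ has right-hand side $\tau$. Each register has $r-1$ further rows with right-hand side zero and dual coordinates $y_{i,0},\dots,y_{i,r-2}$. We write
$$\pi_i(\xi)=v(R_i)\,\xi^{r-1}+\sum_{l=0}^{r-2}y_{i,l}\,\xi^l,\qquad \xi_a=2^a.$$

A column and its objective coefficient are determined by the reduced cost $c_e-A_e^\top y$, viewed as an affine function of the dual vector. We define the variables of $\mathcal P$ in this way.

- Each option of a selector $g$, with form $Q$, is a variable with reduced cost $Q(v)-v(g)$.
- Each position $a\in[k]$ of a register $R_i$ is a variable with reduced cost
$$(-1)^{r-a}\bigl(v(G_i)\,\xi_a^r-\pi_i(\xi_a)\bigr).\tag{5.1}$$

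There are $3t+2$ selectors with four options and $M+2$ with two. Hence $\mathcal P$ has $n_0$ rows and $n_0+d_0$ variables, where
$$n_0=t(t+2)\alpha+18t+18,\qquad d_0=2(t+2)^2\beta+30t+34.\tag{5.2}$$

A *configuration* chooses an option for each selector and a setting for each register, and thereby $n_0$ variables. A pointer of digit $j$ on side $\omega$ *points to* $R_{j+2\omega}$. A gate $G_i$ on side $\omega$ *serves* the index $i-2\omega$, which need not be a digit. A selector is *flagged* if $\chi=1$. Two selectors *agree* if they use the same option.

**Definition 5.1.** A configuration is *admissible* if the following hold.

1. If a pointer of digit $j$ points to $R_i$, then $G_i$ serves $j$ and is not flagged.
2. At most one selector is flagged, and none is flagged if the latches disagree.

**Lemma 5.2.** *Every admissible configuration is a positive basis of $\mathcal P$. Its dual vector satisfies*
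$$v(g)=Q_g(v),\qquad v(R_i)=f_i\,v(G_i),\tag{5.3}$$
*where $Q_g$ is the form of the current option of selector $g$ and $f_i$ is the weight of the setting of $R_i$. A step to the right in $R_i$ is improving if $v(G_i)>0$, and a step to the left is improving if $v(G_i)<0$.*

### 5.2 Ordering the pivots of a round

Let $\omega\in\{0,1\}$ and $\delta\in\{0,\dots,L-1\}^t$, and put $\delta_j=0$ for $j\notin[t]$. We define an admissible configuration $\sigma(\omega,\delta)$ as follows. All gates and pointers use the option $(\omega,0)$, both latches are on, and all timers are off. Register $R_i$ has the setting $S(i-2\omega,\delta_{i-2\omega})$.

**Lemma 5.3.** *Let $j^*\in[t]$ with $\delta_{j^*}<L-1$. Obtain $\delta'$ from $\delta$ by increasing digit $j^*$ by one and, if $j^*>1$, setting digit $j^*-1$ to zero. Then there is a monotone path from $\sigma(\omega,\delta)$ to $\sigma(1-\omega,\delta')$ on which every variable of $\mathcal P$ enters exactly once. We have $C=1$ at its first basis and $C=-1$ at its next-to-last basis.*

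An increment resets only one lower digit, but this suffices to count far.

**Corollary 5.4.** *The program $\mathcal P$ has a balanced path consisting of at least $(L-1)^t$ rounds as in Lemma 5.3.*

### 5.3 Completing the run

It remains to bound the feasible region and to make the path end in an optimum. We cannot simply add inequalities, because their slack variables would also have to enter once per round. We attach a polygon and a simplex instead, and use the sign changes of $C$ to walk around each of them once per round.

**Lemma 5.5.** *Let $d\ge d_0+3$, $n\ge n_0+2$ and $m=d+n$. Then there is a linear program with $m$ variables and encoding length polynomial in $m$, over a $d$-dimensional polytope with $m$ facets, that has a balanced run with at least $(L-1)^t$ rounds.*

Theorem 1.1 follows by choosing $t=\lfloor\mu^{1/3}\rfloor$ and taking $\alpha$ and $\beta$ about as large as (5.2) allows.

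## 6 Conclusion

Keeping all occurrence records within one of each other does not reduce the exponential growth rate of the longest Simplex runs. Any better upper bound for a variant of the LEAST-ENTERED rule on general linear programs must therefore use more than the balance of the records, for example the way ties are broken.

Two questions remain open. We do not know whether a natural tie-breaking rule, such as least index, can produce balanced runs of length $U(d,m)^{1-o(1)}$. We also do not know whether the exponent $n/2$ in Theorem 3.3 is best possible for balanced runs on MDPs with three actions per state.

## A Omitted Proofs

### A.1 Proofs of Section 3

*Proof of Proposition 3.1.* A complete round has $2n$ steps and switches every state exactly twice. It therefore returns to the initial policy, which is impossible on a monotone path. □

*Proof of Lemma 3.2.* For a half $o$, let $\theta\in(0,1)$ be its content divided by $N$, and write
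$$G=V(g_o),\qquad H=V(h_o),\qquad W=(1-\theta)G+\theta H.$$
After entering the half, the process moves on to $h_o$ with probability $\theta$ and to $g_o$ otherwise. Hence an action with reward $\rho$ that enters this half has worth $\rho+(1-\varepsilon)W$. If the half is closed, then $W=(1-\varepsilon)W+\theta\varepsilon N$, so $W$ equals the content. At a digit state, switching to a larger action is improving if $H>G$, and switching to a smaller one is improving if $H<G$.

From now on, let $o$ be the half with content $a$. The other half remains closed, so the four exits of half $o$ have the constant worths
$$q_c=(1-\varepsilon)(a+1)-\frac{5-c}{5},\qquad c=1,2,3,4.$$
Here $q_1,q_3$ belong to $h_o$, and $q_2,q_4$ belong to $g_o$. Since $\varepsilon N<1/10$,
$$a+\tfrac1{10}<q_1<q_2<q_3<q_4<a+1.$$

We make the following six switches. The digit states will be changed after each of the first four.

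1. Switch $h_o$ to its first exit. This is improving because $H=(1-\varepsilon)a+\varepsilon N<q_1$. Afterwards $H=q_1>0$ and $G=(1-\varepsilon)W$. For every content we have $G<H$, since $G\ge H$ would give $0<G\le(1-\varepsilon)G$.
2. Switch $g_o$ to its first exit. This is improving because $G<q_1<q_2$. Now $H<G$.
3. Switch $h_o$ to its second exit. This is improving because $q_1<q_3$. Now $H>G$.
4. Switch $g_o$ to its second exit. This is improving because $q_2<q_4$. Now $H<G$.
5. Switch $h_o$ to stay. This is improving because $H<W<N$ implies $H<(1-\varepsilon)W+\varepsilon N$.
6. Switch $g_o$ to stay. We justify this below.

Consider a digit state that uses action $x$ and must use $x'$ for the content to become $a+2$. Order its three actions so that $x'$ comes last and $x$ does not come first, and switch to them in this order. After switches 1 to 4, the improving directions are up, down, up, down. Any sequence of three directions can be distributed over these four periods in order. Thus every digit action is used exactly once, and $\theta N=a+2$ holds before switch 5.

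Before switch 6, we have $G=q_4$ and $H=(1-\varepsilon)W+\varepsilon N$. Substituting into the definition of $W$ gives
$$(1-\theta)\bigl((1-\varepsilon)W-G\bigr)=\varepsilon(a+2-W).$$
If the switch were not improving, the left-hand side would be nonpositive. Then $W\ge a+2$, and so $q_4=G\ge(1-\varepsilon)(a+2)>a+1$, a contradiction. □

*Proof of Theorem 3.3.* Start with both halves closed and with contents $1$ and $2$. Apply Lemma 3.2 for $a=1,\dots,2D$. This yields $D=3^{n/2-2}-1$ complete rounds of $3n$ switches each.

To finish, fix an optimal policy $\sigma^*$ with reward vector $\rho^*$ and transition matrix $P^*$. If no action of $\sigma^*$ is improving, then $V\ge\rho^*+\gamma P^*V$. Iterating this inequality shows that the current policy is optimal. We can therefore reach an optimal policy by improving switches to actions of $\sigma^*$ alone. This uses no action twice, so the run stays balanced. □

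### A.2 Proofs of Section 4

*Proof of Lemma 4.2.* Consider the nondecreasing integer sequences $h_1,\dots,h_r$ with
$$1+(c-1)\beta\le h_p\le1+c\beta,\qquad\text{where } c=\lceil p/\alpha\rceil.$$
For each $c\in[t]$, such a sequence independently chooses a multiset of $\alpha$ out of $\beta+1$ values, so there are $L$ of them. Let $\mathcal C_0$ consist of the settings $(p+2h_p)_p$, and let $\mathcal C_1$ consist of the settings $(p+2h_p+4\beta+2)_p$.

Any $u\in\mathcal C_0$ and $u'\in\mathcal C_1$ satisfy
$$u_1\ge3,\qquad u'_r\le k-2,\qquad u_p\le u'_{p-2}\quad(3\le p\le r).\tag{A.1}$$
The first two inequalities are immediate. For the third, $\alpha\ge2$ implies $\lceil(p-2)/\alpha\rceil\ge c-1$, and hence $u_p\le p+2+2c\beta\le u'_{p-2}$.

We transform $u$ into $u'$ using only (A.1), $r\ge4$ and $k\equiv r\pmod2$. Put $u'_{-1}=1$ and $u'_0=2$.

1. *Left.* Move token 1 to position 1, and then token 2 to position 2.
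2. *Right.* For $p=r,r-1,\dots,1$, let token $p$ visit the following positions of its parity in increasing order. For $p\ge r-1$, these are the positions in $(u'_{p-2},k]$ other than $u'_p$. For $p\le r-2$, they are the positions in $(u'_{p-2},u'_p]$.
3. *Left.* Move token $r-1$ to $u'_{r-1}$, and then token $r$ to $u'_r$.

In the second phase, token $p$ starts at a position at most $u'_{p-2}$, so all its steps go to the right. Tokens $r$ and $r-1$ end this phase at $k$ and $k-1$, and every other token $p$ ends at $u'_p$. Thus no token reaches its right neighbor, and all intermediate sequences are settings. For each parity, the intervals in the second phase partition the positions larger than 2. The positions left out are $1,2,u'_{r-1},u'_r$, and these are entered in the other two phases.

For the opposite direction, reflect positions by $a\mapsto k+1-a$ and tokens by $p\mapsto r+1-p$. This maps settings to settings, and the reflections of $u'$ and $u$, in this order, satisfy (A.1). □

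### A.3 Proofs of Section 5

*Proof of Lemma 5.2.* Let $B$ be the set of variables of the configuration.

**Dual equations.** Let $u$ be the setting of $R_i$. The reduced costs (5.1) vanish at the positions of $u$ if and only if
$$v(G_i)\,\xi^r-\pi_i(\xi)=v(G_i)\prod_{q=1}^r(\xi-\xi_{u_q}).\tag{A.2}$$
Comparing coefficients of $\xi^{r-1}$ gives $v(R_i)=f_iv(G_i)$. Together with the equations of the selectors, this is (5.3).

Suppose that token $p$ steps to position $a$. At $\xi=\xi_a$, the factors with $q>p$ are negative and those with $q<p$ are positive. Since $a\equiv p\pmod 2$, the reduced cost (5.1) has the sign of $v(G_i)(a-u_p)$.

**Nonsingularity.** Suppose that $A_B^\top y=0$. Then (5.3) and (A.2) hold with all constant terms removed from $s_j,P,C,T$. In this paragraph, these symbols denote the linear parts.

If a selector is flagged, then the latches agree. In that case $C=\Delta_0=0$, all timers have $v(Z_l)=0$, and $T=0$. So the terms involving $T$ vanish whether or not there is a flag.

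We have $s_j=0$ for $j\notin[t-1]$. If $s_j=0$, then $v$ vanishes on the gates serving $j$ and on their registers. If $j$ is a digit, admissibility then gives $v(X_j)=v(Y_j)=0$, and so $s_{j-1}=0$. By descending induction, $v$ vanishes on all gates, registers and pointers. It follows that it vanishes on the latches and then on the timers. Finally, (A.2) gives $\pi_i=0$. Thus $y=0$.

**Positivity.** We assign a number $\lambda(g)$ to each unit. For a selector, it is the value of its basic variable. In a register $R_i$ with setting $u$, the variable of position $u_p$ gets the value
$$\frac{\lambda(R_i)}{\prod_{q\ne p}|\xi_{u_p}-\xi_{u_q}|}=(-1)^{r-u_p}\frac{\lambda(R_i)}{\prod_{q\ne p}(\xi_{u_p}-\xi_{u_q})}.$$
The divided difference $\sum_p\xi_{u_p}^l/\prod_{q\ne p}(\xi_{u_p}-\xi_{u_q})$ equals $0$ for $l\le r-2$, equals $1$ for $l=r-1$, and equals $f_i$ for $l=r$. Hence the $r-1$ further rows of each register are satisfied, and the rows of the units read
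$$\begin{aligned}
\lambda(Z_l)&=1+2(-1)^{l+1}\eta,\\
\lambda(X_j)&=K^{j+1}+w_j,\qquad \lambda(Y_j)=K^{j+1}-w_j\qquad(0\le j\le t),\\
\lambda(R_i)&=\tau+\sum_{g\text{ points to }R_i}\lambda(g),\\
\lambda(G_i)&=f_i\,\lambda(R_i).
\end{aligned}$$
The quantities $w_j$ and $\eta$ are as follows.

- $w_0$ is the sum of $\lambda$ over the timers that are on.
- For $j\ge1$, $w_j$ is twice the sum of $\lambda$ over the latches that are on, plus, if $j\ge2$, the sum of $\lambda$ over the gates serving $j-1$.
- $\eta=\tau\lambda(g)$ if a pointer $g$ is flagged, $\eta=2\lambda(g)$ if a gate $g$ is flagged, and $\eta=0$ otherwise.

First treat $\eta\in[0,1/4]$ as a free parameter. By admissibility, the other equations can be solved by substitution. We start with the timers and the latches. For $j=1,\dots,t$, we then treat the pointers of digit $j$, followed by the gates serving $j$ with their registers. No pointer points to any remaining register.

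We claim that $0\le w_j<K^{j+1}$ for all $j$. Indeed, $\lambda(Z_l)\in[1/2,3/2]$ gives $0\le w_0\le3M/2<K$. Since $\lambda(X_0)+\lambda(Y_0)=2K$, we get $0\le w_1\le4K<K^2$. For $j\ge2$, at most two gates serve $j-1$, and $\lambda(X_{j-1})+\lambda(Y_{j-1})=2K^j$. Inductively,
$$0\le w_j\le4K+F(2K^j+2\tau)<8FK^j\le K^{j+1}.$$
Thus all $\lambda(g)$ are positive.

Now recompute $\eta$ from its definition. For a flagged pointer, the result is at most $2\tau K^{t+1}=2/K\le1/4$. For a flagged gate, no pointer points to its register, so the result is at most $2F\tau\le1/4$. We obtain an affine map from $[0,1/4]$ to itself. A fixed point of this map gives a positive solution of $A_Bx_B=b$. □

*Proof of Lemma 5.3.* Write $\bar\omega=1-\omega$. All configurations below are admissible, so by Lemma 5.2 it suffices to compute reduced costs from (5.3).

While the latches agree, we have $C=1$, and turning a timer on has reduced cost $1$. If in addition exactly the first $p$ timers are on, then $T=(-1)^{p+1}$. We can therefore *set* $T$ to either of $\pm1$ by turning on at most one further timer.

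To *toggle* a gate or a pointer means to make the four pivots
$$(\omega,0)\to(\omega,1)\to(\omega,0)\to(\bar\omega,1)\to(\bar\omega,0),$$
setting $T$ to $+1,-1,+1,-1$ before the respective pivot. This enters each of the four options once. We use two procedures. Both start and end with agreeing latches and without flags.

**Write$(i)$.** This requires that no pointer points to $R_i$ and that $X_j,Y_j$ agree for every digit $j$. Then all $s_j$ equal $1$ throughout, and the forms of $G_i$ evaluate to $1+2\chi T$. We toggle $G_i$. Each of its four pivots has reduced cost $2$.

Between the first two of these pivots, $v(G_i)=1+2T$ has the sign of $T$. At this point we change the setting of $R_i$ from $S(i-2\omega,\delta_{i-2\omega})$ to $S(i-2\bar\omega,\delta'_{i-2\bar\omega})$. These settings lie in opposite classes, so Lemma 4.2 applies. Before each of the three phases, we set $T$ so that the steps of the phase are improving. The procedure enters every variable of $G_i$ and $R_i$ once and uses at most seven timers.

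**Move$(g)$** for $g\in\{X_j,Y_j\}$. Put $\Gamma_j=f(S(j,\delta'_j))-f(S(j,\delta_j))$. We require that $R_{j+2\bar\omega}$ has been written, that $R_{j+2\omega}$ has not, and that $s_j\Gamma_j\ge0$ throughout. Then the gates of both registers serve $j$ and are not flagged, so
$$v(R_{j+2\bar\omega})-v(R_{j+2\omega})=s_j\Gamma_j.$$
We toggle $g$. The four reduced costs are $\tau$, $\tau$, $\tau+s_j\Gamma_j$ and $\tau$. The procedure uses at most four timers.

**The sweep.** Partition the digits into the block $J^*=\{j^*-1,j^*\}\cap[t]$ and singletons. Process the blocks in decreasing order if $\omega=0$, and in increasing order if $\omega=1$. For each block $J$, first execute Write$(j+2\bar\omega)$ for all $j\in J$, and then move the pointers of $J$ as described below.

Before and after the moves of a block, the two pointers of every digit agree. Apart from $j$, the only digit whose pointers can point to $R_{j+2\bar\omega}$ is $j+2\bar\omega-2\omega$. If this digit exists, it belongs to an earlier block, so its pointers have already left. This verifies the requirements of Write.

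The register $R_{j+2\omega}$ is written with the digit $j+2\omega-2\bar\omega$, which belongs to a later block, or else after the sweep. For Move, it therefore remains to check the sign condition. We use that $s_j=1$ whenever $j=t$ or the pointers of digit $j+1$ agree.

For a block $\{j\}\ne J^*$, we have $\Gamma_j=0$, and we execute Move$(Y_j)$ and Move$(X_j)$. For $J^*$, we proceed as follows.

1. Execute Move$(Y_{j^*})$. Here $s_{j^*}=1$ and $\Gamma_{j^*}\ge2$. From now until step 4, $\Delta_{j^*}=-\Gamma_{j^*}\le-2$.
2. The pointers of all other digits agree, so $P=1+\Delta_{j^*}<0$. Turn off $X_0$ and then $Y_0$. Both pivots have reduced cost $-2P>0$, and no selector is flagged in between.
3. If $j^*>1$, execute Move$(Y_{j^*-1})$ and Move$(X_{j^*-1})$. Here $s_{j^*-1}=1+\Delta_{j^*}<0$ and $\Gamma_{j^*-1}\le0$.
4. Execute Move$(X_{j^*})$. Again $s_{j^*}=1$ and $\Gamma_{j^*}\ge2$.

**End of the round.** Two registers have not been written yet, and no pointer points to them. We execute Write for both. So far, at most $7(t+2)+8t=M$ timers have been used. We turn on the remaining ones.

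Now no selector is flagged and $P=1$. Turn on $Y_0$, with reduced cost $2$. This gives $C=1+0-2=-1$, so we can turn off all timers, each with reduced cost $1$. Finally, turn on $X_0$, with reduced cost $2$.

We have reached $\sigma(\bar\omega,\delta')$. Every register was written once, every pointer was moved once, and every latch and timer was turned on once and off once. Thus every variable has entered exactly once. The claimed values of $C$ hold at the start and before the last pivot. □

*Proof of Corollary 5.4.* Let $W_0$ be the empty word, and let $W_j$ consist of $L-1$ repetitions of the letter $j$ followed by $W_{j-1}$. The word $W_t$ has at least $(L-1)^t$ letters. Start from $\sigma(0,0)$ and apply Lemma 5.3 with $j^*$ running through $W_t$. Digit $t$ is increased $L-1$ times in total. Every other digit is increased only after a reset, and $L-1$ times after each. So the hypothesis of the lemma always holds. □

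*Proof of Lemma 5.5.* We describe an operation and apply it twice.

**Attaching a polytope.** Suppose that $\max\{c^\top x:Ax=b,\ x\ge0\}$ has a monotone path consisting of complete rounds. Suppose also that an affine function $C(y)=c_0-a_0^\top y$ of the dual vector is positive at the first basis and negative at the next-to-last basis of each round. By Corollary 5.4, this holds for $\mathcal P$.

Let $\mathcal Q=\{z\ge0:Dz=p\}$ be one of the following polytopes in standard form, with $q$ variables and a linear function $\ell$.

- The simplex $\sum_iz_i=1$ with $q\ge2$, where $\ell^\top z=\sum_i i\,z_i$.
- The polygon with vertices $(i,i^2)$ for $i\in[q]$, $q\ge3$, written in its slack variables, where $\ell$ gives the first coordinate. This coordinate is affine in $z$, and it can be written linearly on $\mathcal Q$ because $p\ne0$.

In both cases, the vertices in order of increasing $\ell$ form a path, and one decreasing edge closes this path to a cycle. Along the cycle, every variable of $\mathcal Q$ enters once. For a vector $h$ and numbers $\Omega$ and $\zeta\ge0$, consider the program
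$$\max\ c^\top x+\zeta c_0\,\ell^\top z\quad\text{subject to}\quad Ax+\zeta a_0\,\ell^\top z=b,\quad Dz=(\Omega-h^\top x)\,p,\quad x,z\ge0.$$

Combine a basis of the path at which $h^\top x<\Omega$ with the basis of a vertex of $\mathcal Q$. For $\zeta=0$, the basis matrix is block triangular and the basis is positive. The dual coordinates of the new rows are then zero, and the others are unchanged. By continuity, for small $\zeta>0$ the basis stays positive, improving $x$-variables stay improving, and a nonzero value of $C$ keeps its sign.

Let $y'$ denote the dual coordinates of the new rows. The reduced cost of $z_i$ is $\zeta C(y)\ell_i-D_i^\top y'$, and it vanishes for the basic $z_i$. Hence it equals $\zeta C(y)$ times the reduced cost of $z_i$ in $\max\{\ell^\top z:z\in\mathcal Q\}$. We can therefore insert the increasing part of the cycle at the first basis of each round, and the decreasing edge at the next-to-last basis. Each extended round enters every old and new variable once, and the sign condition on $C$ is retained.

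**Boundedness.** First attach a polygon. Let $h$ be the all-ones vector, and let $\Omega$ exceed $h^\top x$ for all basic solutions $x$ of $\mathcal P$. Since $\mathcal Q$ is nonempty and bounded and $p\neq0$, the conditions $Dz=\lambda p$ and $z\ge0$ imply $\lambda\ge0$ and $z\in\lambda\mathcal Q$. Thus the new rows, together with nonnegativity, bound all variables.

**Optimality.** Denote the resulting program again by $(A,b,c)$, and attach a simplex. Let $h=c$, and let $\Omega$ be the average of the last two objective values of the path. The function $C$ does not involve the rows of the polygon, so these rows are unchanged and the feasible region remains bounded.

The argument above covers every pivot except the very last. For $\zeta=0$, that pivot now stops halfway along the old edge, where the basic variable of the simplex reaches zero and leaves. All other basic variables and the entering variable are positive there. The resulting basis is therefore positive, and it remains so for small $\zeta>0$. The entering variable is the same as before, so the path is balanced.

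At the final basis, $z=0$ and the objective value is $\Omega$. On the whole feasible region, the objective equals
$$\Omega-\sum_iz_i+\zeta c_0\,\ell^\top z,$$
which is at most $\Omega$ for small $\zeta$. Thus the path is a run.

**Size.** The polygon adds two dimensions and any desired positive number of rows. The simplex adds one row and any desired positive number of dimensions. So we can obtain exactly $n$ rows and $m=n+d$ variables. Near a positive basis, the $d$ nonbasic variables are coordinates of the feasible region. Every variable is nonbasic at some positive basis of the run. Hence the polytope has dimension $d$ and exactly $m$ facets.

The entries of $\mathcal P$ have polynomially many bits. By Cramer's rule, both numbers $\Omega$ can be chosen with polynomially many bits as well. Each requirement on $\zeta$ prescribes the sign of a polynomial in $\zeta$, or of a quotient of two such polynomials. Again by Cramer's rule, their coefficients have polynomial encoding length, uniformly over all bases. The nonzero roots of such polynomials have absolute value at least $2^{-\mathrm{poly}(m)}$. So in each of the two attachments, a single $\zeta=2^{-\mathrm{poly}(m)}$ works for the entire path. □

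*Proof of Theorem 1.1.* Let $n=m-d$ and
$$t=\lfloor\mu^{1/3}\rfloor,\qquad \alpha=\left\lfloor\frac{n}{(t+2)^2}\right\rfloor-1,\qquad \beta=\left\lfloor\frac{d}{2(t+2)^2}\right\rfloor-1.$$
We may assume that $t\ge20$. Then $\alpha,\beta\ge2$, and (5.2) gives $n\ge n_0+2$ and $d\ge d_0+3$. Lemma 5.5 provides a balanced run with at least $(L-1)^t$ pivots. By Observation 2.2, it obeys the LEAST-ENTERED rule.

Since $n,d\ge t^3$, we have $t^2\alpha\ge(1-O(1/t))\,n$ and $t^2\beta\ge(1-O(1/t))\,d/2$. Moreover, $\min\{\alpha,\beta\}\le\mu/(t+2)^2\le t$. By (2.2) and the homogeneity and monotonicity of $E$,
$$t\ln(L-1)\ \ge\ t^2E(\alpha,\beta)-\frac{t^2}{2}\ln(8t)-t\ \ge\ \bigl(1-O(1/t)\bigr)E(n,d/2)-O(t^2\log t).$$
We also have $E(n,d/2)\ge E(\mu/2,\mu/2)\ge t^3\ln2$. Finally, (2.1) and (2.2) give $\ln U(d,m)\le E(n,d/2)+\ln2$. Together,
$$t\ln(L-1)\ \ge\ \left(1-O\!\left(\frac{\log t}{t}\right)\right)\ln U(d,m),$$
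where all implied constants are absolute. This is the claimed bound. □
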